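\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathsf{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\SEtt}{\mathsf{SE}_2(3)}
\newcommand{\blk}[2]{\begin{bmatrix} #1 & #2\\ 0 & #1\end{bmatrix}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Trajectory Independence for Relative Dynamics:\\ A Proof by Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Consider two noise-free systems on a matrix Lie group whose relative state obeys a differential equation involving only itself and the inputs.
Tejaswi K.~C., Wickramasuriya, Bonnabel, Barrau, and Lee proved that the left- and right-invariant errors between two solutions of that equation have the same property.
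This paper derives their theorem directly from the definitions.
Two relative states can be realized with one system in common, and that system cancels from the error.
One such cancellation yields each error equation, with no decomposition of the vector field and no group-affine condition.
The argument also shows that each error is driven by only one of the two inputs.
The original error equations and the equivalent forms of the hypothesis are then recovered.
\end{abstract}

\section{Introduction}

Observers for systems with symmetry commonly measure their error by a group operation instead of a difference~\cite{BMR08,MHP08}.
For suitable dynamics, the rate of change of this error is determined by the error and the input alone, which is known as \emph{state trajectory independence}.
Barrau and Bonnabel~\cite{BB17} showed that this happens exactly when the vector field satisfies an identity now called the group-affine condition, and they based their analysis of the invariant extended Kalman filter on it.
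A discrete-time theory appears in~\cite{BB19}.

Tejaswi K.~C. \emph{et al.}~\cite{KC24} studied the \emph{relative state} of two systems with different inputs, such as an aircraft and the ship on which it lands.
They speak of \emph{relative trajectory independence} (RTI) when the relative state obeys an equation of its own.
Their main result~\cite[Theorems~4 and~5]{KC24} is that, for noise-free systems on a matrix Lie group, RTI forces both invariant estimation errors of the relative state to be state trajectory independent.
It also gives the equations of these errors.

Their proof has several stages.
The vector field is split into three parts~\cite[Lemma~1]{KC24}, and the criterion of~\cite{BB17} is transferred to the middle part~\cite[Theorem~1]{KC24}.
Next, RTI is converted into an identity among the parts of the two vector fields~\cite[Theorems~2 and~3]{KC24}.
That identity is specialized and substituted into itself to verify the criterion.
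The error equations come from a further computation~\cite[Corollary~1]{KC24}.

Among later works, the closest is that of Welde, Link, and van Goor~\cite[Lemma~3]{WLG26}.
They show that the relative motion of two trajectories is group affine, starting from a group-affine system whose group-linear term is independent of the input.
Melis \emph{et al.}~\cite{MBBH26} compute the relative dynamics of two inertial measurement units, and Zhao \emph{et al.}~\cite{ZGGK26} propose a general framework for relative states on manifolds.
We know of no proof starting from RTI alone other than that of~\cite{KC24}.

This paper shows that none of the above stages is needed.
Under RTI, the velocity of a relative state may be computed from any pair of states that realizes it.
We realize the true and the estimated relative state by two pairs with a common member, which then cancels from the error.
The contributions, all in the noise-free setting of the original theorem, are as follows.
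\begin{enumerate}
\item A self-contained proof of~\cite[Theorems~4 and~5]{KC24} that uses the product rule and one cancellation for each error.
\item Error equations in which the left-invariant error involves only the second input, and the right-invariant error only the first. For the left-invariant relative state, this separation is visible in~\cite[Section~IV]{KC24} under additional structural assumptions.
\item A short derivation, in the same notation, of the equivalent conditions in~\cite[Theorems~1--3]{KC24}.
\end{enumerate}

The tools are classical.
The block matrices used below are the standard representation of the tangent group.
In that group, RTI is a form of Pexider's functional equation~\cite{Acz66}, and substitutions like ours are familiar from that equation and from isotopies of groups~\cite{Alb43}.
Placing one state at the identity to read off an equation is a device already used in~\cite{BB17,KC24}.
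What is added here is the observation that a common reference leads from RTI straight to the error equations.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:main} contains the whole proof.
Section~\ref{sec:equiv}, which that proof does not use, treats the equivalent conditions.
Section~\ref{sec:con} concludes.

\section{Invariant Errors}\label{sec:pre}

\subsection{Lie Group}

Let $\G$ be a matrix Lie group with identity $e$ and Lie algebra $\g$.
Every vector field may depend on the time $t$.
This dependence is suppressed, and identities between vector fields are meant to hold at each $t$.

For a differentiable curve $g$ in $\G$, a vector field $X$, and $a\in\G$, put
\begin{align*}
\J g=\blk{g}{\dot g},\qquad \bX(a)=\blk{a}{X(a)}.
\end{align*}
Boldface has the same meaning for other vector fields.
These matrices are invertible, and the equation $\dot g=X(g)$ reads $\J g=\bX(g)$.
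For two curves $g$ and $k$, the product rule gives
\begin{align}
\J(gk)=(\J g)(\J k),\quad\text{hence}\quad \J(g^{-1})=(\J g)^{-1}.\label{eq:J}
\end{align}
Inverting $\bX(e)$ only changes the sign of its upper right block.
Thus, for any vector fields $X$ and $Z$,
\begin{align}
\bX(e)^{-1}\bZ(a)&=\blk{a}{Z(a)-X(e)a},\label{eq:readL}\\
\bZ(a)\bX(e)^{-1}&=\blk{a}{Z(a)-aX(e)}.\label{eq:readR}
\end{align}

\subsection{Trajectory Independence of the Estimation Error (ETI)}

Let $g$ and $\bar g$ solve the same differential equation on $\G$.
We regard them as a true state and an estimate propagated between measurements.
Their \emph{left-invariant} and \emph{right-invariant errors} are
\begin{align}
f=g^{-1}\bar g,\qquad h=\bar g g^{-1}.\label{eq:err}
\end{align}

\begin{definition}[ETI]\label{def:ETI}
The error $f$ is \emph{state trajectory independent} if there is one vector field $F$ such that $\dot f=F(f)$ for every pair of solutions, and likewise for $h$.
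The equation is \emph{ETI} if both errors have this property.
\end{definition}

\begin{example}\label{ex:IMU}
We use the vehicle model of~\cite{BB17,KC24} as a running example.
The attitude $R$, velocity $v$, and position $x$ form the element
\begin{align*}
g=(R,v,x)=\begin{bmatrix}R&v&x\\0&1&0\\0&0&1\end{bmatrix}\in\SEtt.
\end{align*}
Tangent vectors are also written as triples, their last two rows being zero.
The input $u=(\Omega,\alpha)$ consists of the gyroscope and accelerometer readings, and
\begin{align*}
\dot g=X(g,u)=(R\hat\Omega,\;R\alpha+\gamma,\;v),
\end{align*}
where $\gamma$ is the constant gravity vector and $\hat\Omega y=\Omega\times y$.
\end{example}

\section{Trajectory Independence for Relative Estimation}\label{sec:main}

\subsection{Trajectory Independence of the Relative State (RTI)}

Fix two input signals $u_1$ and $u_2$, and consider
\begin{align}
\dot g_i=X(g_i,u_i(t))=:X_i(g_i),\qquad i\in\{1,2\}.\label{eq:sys}
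\end{align}
As in~\cite{KC24}, each system is assumed to have a solution through any point of $\G$ at any time.
Local solutions suffice.
We use neither their uniqueness nor the fact that $X_1$ and $X_2$ come from the same model $X$.

\begin{definition}[RTI]\label{def:RTI}
The pair \eqref{eq:sys} is \emph{$L$-RTI} if there is one vector field $Y$ such that, for all solutions $g_1$ and $g_2$, the relative state $g=g_1^{-1}g_2$ satisfies
\begin{align}
\dot g=Y(g).\label{eq:rel}
\end{align}
It is \emph{$R$-RTI} if the same holds for $g=g_1g_2^{-1}$.
\end{definition}

In~\cite{KC24}, the fields $F$ and $Y$ may depend on time only through the inputs.
We do not need this restriction in the hypothesis, and the explicit error equations below satisfy it.

By \eqref{eq:J}, solutions of \eqref{eq:sys} obey $\J(g_1^{-1}g_2)=\bX_1(g_1)^{-1}\bX_2(g_2)$.
At a given time, $g_1$ and $g_2$ may take any values.
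Therefore $L$-RTI says that
\begin{align}
\bY(a^{-1}b)=\bX_1(a)^{-1}\bX_2(b)\quad\text{for all }a,b\in\G.\label{eq:L}
\end{align}
In the same way, $R$-RTI says that
\begin{align}
\bY(ab^{-1})=\bX_1(a)\bX_2(b)^{-1}\quad\text{for all }a,b\in\G.\label{eq:R}
\end{align}

The goal is to prove that the relative equation \eqref{eq:rel} is ETI, a property abbreviated RETI in~\cite{KC24}.
In the rest of this section, $g$ and $\bar g$ are any two solutions of \eqref{eq:rel}, and $f$ and $h$ are their errors \eqref{eq:err}.

\subsection{Errors of the Left-Invariant Relative State ($L$-RETI)}

\begin{theorem}[$L$-RETI]\label{thm:L}
If \eqref{eq:sys} is $L$-RTI, then \eqref{eq:rel} is ETI, with
\begin{align}
\dot f=X_2(f)-X_2(e)f,\qquad \dot h=X_1(h)-X_1(e)h.\label{eq:errL}
\end{align}
\end{theorem}

\begin{proof}
Apply \eqref{eq:L} to the pairs $(g^{-1},e)$ and $(g^{-1},f)$, whose relative states are $g$ and $\bar g$.
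By \eqref{eq:J},
\begin{align*}
\J f&=\bY(g)^{-1}\cdot\bY(\bar g)\\
&=\bX_2(e)^{-1}\bX_1(g^{-1})\cdot\bX_1(g^{-1})^{-1}\bX_2(f)\\
&=\bX_2(e)^{-1}\bX_2(f).
\end{align*}
The pairs $(e,\bar g)$ and $(h,\bar g)$ have relative states $\bar g$ and $g$, so
\begin{align*}
\J h&=\bY(\bar g)\cdot\bY(g)^{-1}\\
&=\bX_1(e)^{-1}\bX_2(\bar g)\cdot\bX_2(\bar g)^{-1}\bX_1(h)\\
&=\bX_1(e)^{-1}\bX_1(h).
\end{align*}
By \eqref{eq:readL}, the upper right blocks are \eqref{eq:errL}.
\end{proof}

\begin{remark}[Geometric Interpretation]
A wrong estimate of the relative state can be blamed on either vehicle.
If the first vehicle is common, so that $g=g_1^{-1}g_2$ and $\bar g=g_1^{-1}\bar g_2$, then $f=g_2^{-1}\bar g_2$ compares two copies of the second.
If the second is common, so that $\bar g=\bar g_1^{-1}g_2$, then $h=\bar g_1^{-1}g_1$ compares two copies of the first.
RTI lets us place the common vehicle anywhere, and the proof places it so that one of the two copies is at $e$.
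\end{remark}

\begin{example}[$L$-RETI]
For two vehicles as in Example~\ref{ex:IMU},
\begin{align*}
g_1^{-1}g_2=(R_1^\top R_2,\;R_1^\top(v_2-v_1),\;R_1^\top(x_2-x_1)).
\end{align*}
Call this triple $(R,v,x)$.
Its derivative is
\begin{align*}
(R\hat\Omega_2-\hat\Omega_1R,\;R\alpha_2-\alpha_1-\hat\Omega_1v,\;v-\hat\Omega_1x),
\end{align*}
so the pair is $L$-RTI.
By Theorem~\ref{thm:L}, an error with value $(Q,w,y)$ has derivative
\begin{align*}
(Q\hat\Omega_i-\hat\Omega_iQ,\;Q\alpha_i-\alpha_i-\hat\Omega_iw,\;w-\hat\Omega_iy),
\end{align*}
where $i=2$ for $f$ and $i=1$ for $h$.
Both equations agree with those found in~\cite{KC24}.
\end{example}

\subsection{Errors of the Right-Invariant Relative State ($R$-RETI)}

\begin{theorem}[$R$-RETI]\label{thm:R}
If \eqref{eq:sys} is $R$-RTI, then \eqref{eq:rel} is ETI, with
\begin{align}
\dot f=X_2(f)-fX_2(e),\qquad \dot h=X_1(h)-hX_1(e).\label{eq:errR}
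\end{align}
\end{theorem}

\begin{proof}
Expand the same two products by \eqref{eq:R}, using the pairs $(\bar g,f)$ and $(\bar g,e)$ for $\J f$, and the pairs $(h,g^{-1})$ and $(e,g^{-1})$ for $\J h$:
\begin{align*}
\J f&=\bX_2(f)\bX_1(\bar g)^{-1}\cdot\bX_1(\bar g)\bX_2(e)^{-1},\\
\J h&=\bX_1(h)\bX_2(g^{-1})^{-1}\cdot\bX_2(g^{-1})\bX_1(e)^{-1}.
\end{align*}
The middle factors cancel, and \eqref{eq:readR} gives \eqref{eq:errR}.
\end{proof}

\begin{remark}[Discrete Time]
The cancellations use only the group axioms.
Let $\phi_1,\phi_2,\psi$ be maps from an arbitrary group to itself with $\psi(a^{-1}b)=\phi_1(a)^{-1}\phi_2(b)$ for all $a$ and $b$.
Write them in place of $\bX_1,\bX_2,\bY$ in the proof of Theorem~\ref{thm:L}.
It follows that the step $(g,\bar g)\mapsto(\psi(g),\psi(\bar g))$ sends $f$ to $\phi_2(e)^{-1}\phi_2(f)$ and $h$ to $\phi_1(e)^{-1}\phi_1(h)$.
\end{remark}

\subsection{Error Dynamics in Decomposed Form}

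It remains to express the error equations in the notation of~\cite{KC24}, where the vector fields are written as
\begin{align}
X_i(a)=\xi_ia+\tilde X_i(a)+a\zeta_i,\qquad \tilde X_i(e)=0,\label{eq:dec}
\end{align}
with $\xi_i(t),\zeta_i(t)\in\g$.

\begin{corollary}[RETI]\label{cor:dec}
Take any decomposition \eqref{eq:dec}, and put $\xi_{12}=\xi_2-\xi_1-\zeta_1$ and $\zeta_{12}=\zeta_1-\zeta_2-\xi_2$.
If \eqref{eq:sys} is $L$-RTI, then
\begin{align*}
\dot f&=\tilde X_2(f)+f\zeta_2-\zeta_2f,\\
\dot h&=\tilde X_2(h)+\xi_{12}h-h\xi_{12}.
\end{align*}
If it is $R$-RTI, then
\begin{align*}
\dot f&=\tilde X_1(f)+f\zeta_{12}-\zeta_{12}f,\\
\dot h&=\tilde X_1(h)+\xi_1h-h\xi_1.
\end{align*}
\end{corollary}

\begin{proof}
The cancellations above hold for arbitrary elements $g,\bar g\in\G$.
They show that $\bY(g)^{-1}\bY(\bar g)$ depends only on $f$, and $\bY(\bar g)\bY(g)^{-1}$ only on $h$.
Evaluating these products at $(g,\bar g)=(e,f)$ and $(e,h)$, respectively, gives
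\begin{align}
\dot f=Y(f)-Y(e)f,\qquad \dot h=Y(h)-hY(e).\label{eq:errY}
\end{align}
In the left case, \eqref{eq:L} with $a=e$ gives
\begin{align}
Y(b)=X_2(b)-X_1(e)b=\xi_{12}b+\tilde X_2(b)+b\zeta_2,\label{eq:YL}
\end{align}
so $Y(e)=\xi_{12}+\zeta_2$.
In the right case, \eqref{eq:R} with $b=e$ gives
\begin{align}
Y(a)=X_1(a)-aX_2(e)=\xi_1a+\tilde X_1(a)+a\zeta_{12},\label{eq:YR}
\end{align}
so $Y(e)=\xi_1+\zeta_{12}$.
Inserting these in \eqref{eq:errY} gives the four equations.
\end{proof}

Equations \eqref{eq:YL} and \eqref{eq:YR} are the relative dynamics to which~\cite[Theorems~4 and~5]{KC24} refer.
Those two theorems are therefore proved in full.

\section{Equivalent Conditions for Trajectory Independence}\label{sec:equiv}

Although the proof above needs no test for RTI, such tests are useful for a given model.
They follow quickly in the same notation.
Put $\delta=X_2(e)-X_1(e)\in\g$.

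\begin{theorem}[$L$-RTI]\label{thm:eqL}
For the pair \eqref{eq:sys}, these conditions are equivalent.
\begin{enumerate}
\item[(i)] The pair is $L$-RTI.
\item[(ii)] For all $a,b\in\G$,
\begin{align}
X_2(ab)=X_1(a)b-aX_1(e)b+aX_2(b).\label{eq:condL}
\end{align}
\item[(iii)] Every $g=g_1^{-1}g_2$ satisfies $\dot g=X_2(g)-X_1(e)g$.
\item[(iv)] The left-invariant error of the first system is state trajectory independent, and $X_2(a)=X_1(a)+a\delta$ for all $a\in\G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Equation \eqref{eq:condL} is the upper right block of
\begin{align}
\bX_2(ab)=\bX_1(a)\bX_1(e)^{-1}\bX_2(b),\label{eq:condB}
\end{align}
whose other blocks always agree.
Under (i), both $\bX_1(a)^{-1}\bX_2(ab)$ and $\bX_1(e)^{-1}\bX_2(b)$ equal $\bY(b)$, which gives (ii).
Under (ii), taking $(a,b)=(g_1,g)$ gives $\J g=\bX_1(e)^{-1}\bX_2(g)$, which is (iii).
By definition, (iii) implies (i).

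Now let $\bD=\bX_1(e)^{-1}\bX_2(e)$.
The second half of (iv) reads $\bX_2(a)=\bX_1(a)\bD$, which is the case $b=e$ of \eqref{eq:condB}.
When it holds, $\bD$ cancels from \eqref{eq:condB} and leaves condition (ii) for the pair $(X_1,X_1)$.
By the equivalence of (i) and (ii), that condition is the first half of (iv).
Hence (ii) and (iv) are equivalent.
\end{proof}

\begin{theorem}[$R$-RTI]\label{thm:eqR}
For the pair \eqref{eq:sys}, these conditions are equivalent.
\begin{enumerate}
\item[(i)] The pair is $R$-RTI.
\item[(ii)] For all $a,b\in\G$,
\begin{align}
X_1(ab)=X_1(a)b-aX_2(e)b+aX_2(b).\label{eq:condR}
\end{align}
\item[(iii)] Every $g=g_1g_2^{-1}$ satisfies $\dot g=X_1(g)-gX_2(e)$.
\item[(iv)] The right-invariant error of the second system is state trajectory independent, and $X_2(a)=X_1(a)+\delta a$ for all $a\in\G$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $(g_1g_2^{-1})^\top=(g_2^\top)^{-1}g_1^\top$.
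Apply Theorem~\ref{thm:eqL} on the group $\G^\top$ to the systems for $g_2^\top$ and $g_1^\top$, in that order, and transpose back.
\end{proof}

Inserting \eqref{eq:dec} turns \eqref{eq:condL} and \eqref{eq:condR} into
\begin{align*}
\tilde X_2(ab)&=\tilde X_1(a)b+a\tilde X_2(b)\\
&\quad+a(\xi_2-\xi_1)b-(\xi_2-\xi_1)ab,\\
\tilde X_1(ab)&=\tilde X_1(a)b+a\tilde X_2(b)\\
&\quad+a(\zeta_1-\zeta_2)b-ab(\zeta_1-\zeta_2),
\end{align*}
which are the remaining conditions of~\cite[Theorems~2 and~3]{KC24}.
The sufficiency of (iv) is essentially contained in~\cite[Corollary~3]{KC24}; see also~\cite[Lemma~3]{WLG26}.
The relation between $X_1$ and $X_2$ in (iv) occurs, in decomposed form, inside the proofs of~\cite[Theorems~4 and~5]{KC24}.

Finally, the criterion of~\cite{BB17} and~\cite[Theorem~1]{KC24}, on which the original proof depends, is the case of two equal systems.

\begin{corollary}[ETI]
Let $\dot g=X(g)$ be either system in \eqref{eq:sys}, with a decomposition \eqref{eq:dec}.
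State trajectory independence of $f$, that of $h$, and each of the following identities on $\G\times\G$ are equivalent:
\begin{align*}
X(ab)&=X(a)b-aX(e)b+aX(b),\\
\tilde X(ab)&=\tilde X(a)b+a\tilde X(b).
\end{align*}
\end{corollary}

\begin{proof}
The two independence properties are $L$-RTI and $R$-RTI of the pair $(X,X)$.
For this pair, \eqref{eq:condL} and \eqref{eq:condR} both become the first identity, and their decomposed forms both become the second.
\end{proof}

\begin{example}[$R$-RTI]
For the vehicle model, $X_2(g)-X_1(g)=g\delta$ with $\delta=(\hat\Omega_2-\hat\Omega_1,\alpha_2-\alpha_1,0)$.
By Theorem~\ref{thm:eqR}(iv), $R$-RTI requires $g\delta=\delta g$ for all $g$.
Taking $g=(R,0,0)$ shows that every rotation must fix $\Omega_2-\Omega_1$ and $\alpha_2-\alpha_1$.
Thus $R$-RTI fails whenever the inputs differ, as observed in~\cite{KC24}.
\end{example}

\section{Conclusions}\label{sec:con}

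For noise-free systems on a matrix Lie group, RTI passes to the estimation error because a reference shared by the true and the estimated relative state cancels.
Sharing the first system gives the equation of the left-invariant error, and sharing the second gives that of the right-invariant error.
The decomposition of the vector field is needed only to write these equations in their original form, and the group-affine criterion is not needed at all.

\begin{thebibliography}{10}

\bibitem{BMR08}
S.~Bonnabel, P.~Martin, and P.~Rouchon, ``Symmetry-preserving observers,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~11, pp.~2514--2526, 2008.

\bibitem{MHP08}
R.~Mahony, T.~Hamel, and J.-M.~Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~5, pp.~1203--1218, 2008.

\bibitem{BB17}
A.~Barrau and S.~Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~4, pp.~1797--1812, 2017.

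\bibitem{BB19}
A.~Barrau and S.~Bonnabel, ``Linear observed systems on groups,'' \emph{Systems \& Control Letters}, vol.~129, pp.~36--42, 2019.

\bibitem{KC24}
Tejaswi K.~C., M.~Wickramasuriya, S.~Bonnabel, A.~Barrau, and T.~Lee, ``Invariant Kalman filter for relative dynamics,'' arXiv:2412.10519, 2024.

\bibitem{WLG26}
J.~Welde, R.~Link, and P.~van Goor, ``A weak notion of symmetry for control systems,'' arXiv:2609.34173, 2026.

\bibitem{MBBH26}
A.~Melis, T.~Bouazza, S.~Berkane, and T.~Hamel, ``Relative pose-velocity estimation using dual IMU measurements and relative position sensing,'' arXiv:2605.13031, 2026.

\bibitem{ZGGK26}
M.~Zhao, T.~Gao, M.~Ghaffari, and H.~Kong, ``Relative states and relative systems theory: Compatibility, equivariance, and canonicity,'' arXiv:2612.18555, 2026.

\bibitem{Acz66}
J.~Acz\'el, \emph{Lectures on Functional Equations and Their Applications}. New York: Academic Press, 1966.

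\bibitem{Alb43}
A.~A.~Albert, ``Quasigroups. I,'' \emph{Trans. Amer. Math. Soc.}, vol.~54, pp.~507--519, 1943.

\end{thebibliography}

\end{document}
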